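\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\Rm}{R_{\max}}
\newcommand{\bth}{\boldsymbol\theta}
\newcommand{\bde}{\boldsymbol\delta}
\newcommand{\bpi}{\boldsymbol\pi}

\title{Sample Complexity of Dependence Graph Policy Gradient:\\
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

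\begin{document}
\maketitle

\begin{abstract}
In cooperative Multi-Agent Reinforcement Learning, a dependence graph lets each
agent discard the rewards that its actions cannot reach. Le and Ta state sample
complexity bounds for policy gradient with and without this pruning. We give a
short, self-contained analysis of both methods, based on one formula for the
likelihood of the ancestors of a reward. It yields their theorem, under their
assumptions and with their sample sizes, provided the constants in the accuracy
may depend on the number of agents $N$. We also show that this proviso cannot be
removed. With constants independent of $N$, both of their bounds are false, for
every choice of step size, batch size and horizon. Our corrected bounds have
constants independent of $N$, exceed theirs by a factor of at most $N$, and give
the exact order of the number of trajectories on a family of disjoint stars.
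\end{abstract}

\section{Introduction}

Agents in cooperative Multi-Agent Reinforcement Learning (MARL) maximize the sum
of their individual returns. If each of them learns from this sum, its gradient
estimate carries noise from rewards that it did not influence, and learning
slows down as the team grows \citep{bagnell,kuba}.

Le and Ta \citep{leta} remove such rewards by means of a dependence graph that
may change with the state. An action is credited with a reward only if a path in
the graph leads from one to the other. Their main result, Theorem~4.2, bounds
the number of samples that this estimator and the standard one need to reach a
stationary point. Its proof, the only one we know of, unrolls the policy gradient
step by step, develops two lemmas on randomly truncated sums of scores, bounds
the Hessian as a sum of two block matrices, and then invokes the convergence
theory of Yuan et al.\ \citep{yuan}. The recurring obstacle is that whether a
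score is kept depends on the future of the trajectory. This raises a question.
\begin{quote}
\textit{Is there a single property of the graph that removes this obstacle, and
which sample complexity does it give?}
\end{quote}

We make three contributions. First, we identify such a property: the ancestors
of a reward, though random, have a likelihood in product form. Unbiasedness,
smoothness, variance and truncation error all follow in a few lines. Second, we
deduce the sample complexity of both estimators from one ascent inequality,
without using any result of \citep{leta} or \citep{yuan}. Third, we prove a
lower bound that refutes the dependence on $N$ stated in \citep{leta} and
matches ours on the same examples.

To be plain about the scope, we do not prove Theorem~4.2 of \citep{leta} with
constants uniform in $N$, because that statement is false
(Theorem~\ref{thm:lower}). We prove it with accuracy constants depending on $N$
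(Corollary~\ref{cor:printed}), and we prove a corrected uniform version
(Theorem~\ref{thm:main}). The complete proof of these upper bounds occupies
Appendices~\ref{app:cone} and~\ref{app:main}.

\section{Problem Setting and Notation}

\textbf{Networked Multi-Agent MDP.}
We use the model of \citep{leta}. At time $t$, agent $i\in[N]$ has a local state
$s^i_t$, independently draws an action $a^i_t\sim\pi_{\theta_i}(\cdot|s^i_t)$,
and receives $r^i_t=r^i(s^i_t,a^i_t)\in[0,\Rm]$. Given the joint state and
action, the next local states are drawn independently,
\[
s^i_{t+1}\sim P_i\bigl(\cdot\,\big|\,\{s^l_t,a^l_t:l\in\Pa^i(s^i_t)\}\bigr),
\qquad i\in\Pa^i(s^i_t)\subseteq[N].
\]
The initial joint state has an arbitrary fixed law, and the spaces may be
discrete or continuous. For $\gamma\in(0,1)$ and
$\bth=(\theta_1,\dots,\theta_N)$, the objective is
\[
J(\bth)=\sum_{i}\sum_{t\ge0}\gamma^t\,\E_{\bth}[r^i_t]\in[0,\Delta],
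\qquad \Delta:=\frac{N\Rm}{1-\gamma}.
\]

\textbf{Policies.}
As usual, policies are given by positive densities with respect to a fixed
measure, twice continuously differentiable in their parameters. We write
$\psi^j_k=\nabla\log\pi_{\theta_j}(a^j_k|s^j_k)$ for the score. Both assumptions
below are those of \citep{leta}. The first is in force throughout, and the
second is used only where stated.

\begin{assumption}\label{as:els}
There are $G,F>0$ such that, for all $j$, $\theta_j$ and $s$, with
$a\sim\pi_{\theta_j}(\cdot|s)$,
\[
\E\|\nabla\log\pi_{\theta_j}(a|s)\|^2\le G^2,\qquad
\E\|\nabla^2\log\pi_{\theta_j}(a|s)\|\le F.
\]
\end{assumption}

\begin{assumption}[Gradient domination]\label{as:gd}
There is $\mu>0$ such that, for all $j$ and $\bth$,
\[
\|\nabla_{\theta_j}J(\bth)\|\ge
\mu\Bigl(\sup_{\pi_j}J(\bpi^{-j}_{\bth},\pi_j)-J(\bth)\Bigr).
\]
\end{assumption}

Assumption~\ref{as:els} gives $\int\|\nabla^2\pi_{\theta_j}(a|s)\|\,da\le G^2+F$.
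By Taylor's formula we may therefore differentiate $\int\pi_{\theta_j}(a|s)\,da=1$
under the integral, so the score has mean zero given the current state.

\textbf{Dependence Graph.}
A \emph{node} is a pair $v=(j,k)$ of an agent and a time, and we write
$(s_v,a_v)=(s^j_k,a^j_k)$.

\begin{definition}[Cone]
The \emph{cone} of a nonempty set $B\subseteq[N]$ at time $t$ is the random set
of nodes $C=\{(j,k):0\le k\le t,\ j\in C_k\}$, where
\[
C_t=B,\qquad C_k=\bigcup_{l\in C_{k+1}}\Pa^l(s^l_k)\quad(k<t).
\]
Its \emph{record} is $Z=\bigl(C,(s_v,a_v)_{v\in C}\bigr)$.
\end{definition}

Each agent is its own parent, so $C_0\supseteq\dots\supseteq C_t$. For $B=\{i\}$
these layers are the multi-hop parent sets of \citep{leta}, and the cone grows
with $t$. The \emph{meeting time} $T_{ji}(k)\in\{0,1,\dots,\infty\}$ is thus
characterized by
\begin{equation}\label{eq:meet}
(j,k)\text{ lies in the cone of $\{i\}$ at time $t$}
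\quad\Longleftrightarrow\quad t\ge k+T_{ji}(k).
\end{equation}
Following \citep{leta}, put
\[
\Gamma^i_j=\sup_{k,\bpi}\E\bigl[\gamma^{T_{ji}(k)}\bigr],\qquad
\Gamma_j=\sum_i\Gamma^i_j,\qquad \Gamma=\sum_j\Gamma_j .
\]

\textbf{Estimators.}
From one trajectory of length $H$, agent $j$ computes
\begin{equation}\label{eq:est}
g_j=\sum_i\sum_{t<H}\gamma^t r^i_t\,S^{i,t}_j,\qquad
S^{i,t}_j=\sum_{k:\,(j,k)\in C^{i,t}}\psi^j_k .
\end{equation}
For \emph{dependence graph policy gradient} (PG), $C^{i,t}$ is the cone of
$\{i\}$ at time $t$. For \emph{standard PG}, that is, GPOMDP \citep{baxter}, it
is the cone of $[N]$, which contains every node up to time $t$.\footnote{These
are the estimators analyzed in the appendix of \citep{leta}. The displays in its
main text also multiply $\psi^j_k$ by $\gamma^k$, which we take to be a misprint.
Our counterexamples are unaffected, since their scores vanish for $k>0$.}
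An iteration averages $g=(g_1,\dots,g_N)$ over $m$ fresh independent
trajectories to get $\hat g$, and replaces $\bth$ by $\bth+\eta\hat g$. The
output $\bth^U$ is uniform on $\bth^0,\dots,\bth^{T-1}$, and the number of
samples is $TmH$.

\section{Motivation: Do the variances add?}\label{sec:motivation}

Theorem~4.2 of \citep{leta} asserts that, for suitable $H,T,m,\eta$, one obtains
$\E\|\nabla J(\bth^U)\|^2\le O(\epsilon^2)$ from
\begin{equation}\label{eq:printed}
O\!\left(\frac{W_0\,\Rm^4\log(N/\epsilon)}{(1-\gamma)^6\epsilon^4\log(1/\gamma)}\right)
\text{ samples},\qquad
W_0=\begin{cases}
N\Gamma\max_j\Gamma_j&\text{for dependence graph PG,}\\
N^3\max_j\Gamma_j&\text{for standard PG.}
\end{cases}
\end{equation}
It adds that the output is an $O(\epsilon)$ equilibrium under
Assumption~\ref{as:gd}. The notation suppresses $G$, $F$, rounding, and the
dependence of the logarithm on $\Rm$ and $1-\gamma$. We keep this convention,
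but also give exact parameters.

Let $g^i_j$ be the $i$-th summand of $g_j$ in \eqref{eq:est}. The proof in
\citep{leta} uses the inequality
$\E\|\sum_i g^i_j\|^2\le\sum_i\E\|g^i_j\|^2$. However, all these summands are
built from the scores of the same agent, and they may even coincide.

For example, let one leader choose $b\in\{\pm1\}$ at time $0$, with probability
$(2+b\cos\theta)/4$. All $N$ agents move to state $b$, collect $3+b$ at time
$1$, and earn nothing else. The leader's $N$ summands are equal, so the
inequality fails by a factor of $N$. The conclusion fails too. With
$\gamma=1/2$ we have $\Gamma\le3N/2$, hence $W_0=O(N^3)$ for dependence graph
PG. Starting from $\theta=\pi/2$, where the gradient has norm $N/4$, the first
iterate alone gives
\[
\E\|\nabla J(\bth^U)\|^2\ge\frac{N^2}{16\,T}.
\]
For $\epsilon=N^{2/3}$ this forces $T=\Omega(N^{2/3})$, whereas
\eqref{eq:printed} allows only $O(N^{1/3}\log N)$ samples.
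Section~\ref{sec:lower} shows that the failure persists for small $\epsilon$ and
for standard PG. A valid proof should add standard deviations across rewards,
and ours does so.

\section{Method}

\subsection{The Likelihood of a Cone}\label{sec:cone}

To decide whether a cone equals a given set of nodes, it suffices to inspect
those nodes. Everything else can then be integrated out, as if the graph were
fixed.

\begin{lemma}\label{lem:cone}
Fix $B$ and $t$, and let each node $v$ use its own policy $\pi_v$. The record of
the cone has density
\[
p(Z)=\prod_{v\in C}\pi_v(a_v|s_v)
\]
with respect to a measure $\lambda$ that does not depend on the policies.
\end{lemma}

In particular, the pruned sum $S^{i,t}=(S^{i,t}_j)_j$ is exactly the score
$\nabla\log p_{\bth}$ of a record that determines $r^i_t$. To state the
consequences, let
\[
\Lambda_j=\begin{cases}
\Bigl(\sum_i\sqrt{\Gamma^i_j}\Bigr)^2&\text{for dependence graph PG,}\\
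N^2&\text{for standard PG,}
\end{cases}
\qquad
\sigma_j^2=\frac{\Rm^2G^2\Lambda_j}{(1-\gamma)^3},\qquad
L_j=\frac{\Rm F\,\Gamma_j}{(1-\gamma)^2}.
\]

\begin{proposition}\label{prop:bounds}
The objective $J$ is differentiable. For either estimator and all $\bth,\bde,j,H$,
\begin{gather}
J(\bth+\bde)\ge J(\bth)+\langle\nabla J(\bth),\bde\rangle
 -\tfrac12\sum_jL_j\|\delta_j\|^2,\label{eq:smooth}\\
\E\|g_j\|^2\le\sigma_j^2,\qquad
\|\E g_j-\nabla_{\theta_j}J(\bth)\|^2\le\gamma^H\sigma_j^2.\label{eq:moments}
\end{gather}
\end{proposition}

Both results are proved in Appendix~\ref{app:cone}.

\subsection{Sample Complexity Analysis}

Put $V=\sum_jL_j\sigma_j^2$, so that the noise of each agent is weighted by its
own smoothness constant.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:els} hold and let $\epsilon>0$. Take any batch size
$1\le m\le1+V/(\epsilon^2\max_jL_j)$, the least $H\ge1$ with
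$\gamma^H\sum_j\sigma_j^2\le\epsilon^2$, and
\[
\eta=\frac{m\epsilon^2}{V},\qquad
T=\Bigl\lceil\frac{2\Delta V}{m\epsilon^4}\Bigr\rceil .
\]
Then, for either estimator and every initial point,
$\E\|\nabla J(\bth^U)\|^2\le3\epsilon^2$. In particular, it suffices to use
\begin{equation}\label{eq:ours}
O\!\left(\frac{W\,\Rm^4\log(N/\epsilon)}{(1-\gamma)^6\epsilon^4\log(1/\gamma)}\right)
\text{ samples},\qquad
W=\begin{cases}
N\sum_j\Gamma_j\Lambda_j&\text{for dependence graph PG,}\\
N^3\Gamma&\text{for standard PG.}
\end{cases}
\end{equation}
If Assumption~\ref{as:gd} also holds, then for every $j$,
\[
\E[J(\bth^U)]\ge\sup_{\pi_j}\E\bigl[J(\bpi^{-j}_{\bth^U},\pi_j)\bigr]
-\sqrt3\,\epsilon/\mu .
\]
\end{theorem}

The next statement gives the guarantee at the sample sizes of \citep{leta}.

\begin{corollary}\label{cor:printed}
Let $\kappa=\max\{1,W/W_0\}$. The sample size \eqref{eq:printed} suffices for
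$\E\|\nabla J(\bth^U)\|^2\le3\sqrt\kappa\,\epsilon^2$ and, under
Assumption~\ref{as:gd}, for an equilibrium gap of at most
$\sqrt3\,\kappa^{1/4}\epsilon/\mu$. One always has $\kappa\le N$. For dependence
graph PG, $\kappa\le D$ if for each $j$ at most $D$ of the numbers $\Gamma^i_j$
are nonzero.
\end{corollary}

\begin{remark}
The qualitative message of \citep{leta} survives. Since $\Lambda_j\le N^2$,
pruning never worsens our bound. If the agents do not interact, then $W=N^2$ for
dependence graph PG, as claimed there, and $W=N^4$ for standard PG.
Theorem~\ref{thm:lower} shows that both orders are attained. The gain from
pruning can therefore be of order $N^2$, where \eqref{eq:printed} suggests $N$.
\end{remark}

\begin{remark}
The smoothness argument of \citep{leta} treats $\nabla^2J$ as block diagonal.
This fails, for instance, when $J$ is proportional to $f(\theta_1)f(\theta_2)$
because a reward requires the success of two agents. We never need the
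off-diagonal blocks. They enter the second derivative of the likelihood only
through a square, which has the favorable sign for \eqref{eq:smooth}.
\end{remark}

\subsection{A Matching Lower Bound on Stars}\label{sec:lower}

We now take $K$ copies of the example of Section~\ref{sec:motivation}, each with
$n$ agents. A Gaussian action coordinate lets us treat all step sizes at once.
The details are in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
For all $K,n\ge1$ there is a networked MDP with $N=Kn$ agents, a fixed graph, and
\[
\gamma=\tfrac12,\quad\Rm=4,\quad G^2=F=2,\quad
\max_j\Gamma_j=\tfrac{n+1}2,\quad N\le\Gamma\le\tfrac32N,
\]
together with an initial point, for which the following holds. Put $w=n$ for
dependence graph PG and $w=N$ for standard PG. For every $0<\epsilon\le1/40$,
every $\eta>0$ and all $H,T,m\ge1$,
\[
\E\|\nabla J(\bth^U)\|^2\le\epsilon^2
\quad\Longrightarrow\quad
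Tm\ge\frac{N^2w^2}{1024\,\epsilon^4}.
\]
Moreover $W\le\frac32N^2w^2$, so Theorem~\ref{thm:main} matches this number of
trajectories up to an absolute constant.
\end{theorem}

Suppose that either bound in \eqref{eq:printed} held with all constants
independent of $N$, and fix $\epsilon$ so small that the promised
$O(\epsilon^2)$ is at most $1/1600$. Choose $(K,n)=(1,N)$ for dependence graph
PG, or $(K,n)=(N,1)$ for standard PG. In each case \eqref{eq:printed} is
$O(N^3\log N)$, while Theorem~\ref{thm:lower} requires $\Omega(N^4)$ samples.
This contradiction refutes both bounds.

\section{Limitations and Conclusions}

\textbf{Limitations.}
The lower bound concerns the two algorithms in the theorem of \citep{leta},
with a constant step size and a uniformly chosen iterate. It does not cover
baselines or other output rules. We also do not claim that \eqref{eq:ours} is
tight on every graph. On the complete graph it gives $W=O(N^5)$, and our
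examples do not decide whether this order is needed.

\textbf{Conclusion.}
The dependence graph estimator is an ordinary likelihood ratio estimator, applied
to the cone of each reward. This view gives a short analysis of pruned and
standard policy gradient together, with a corrected dependence on the number of
agents.

\appendix
\section*{Appendix}

\section{Related Work}

\textbf{Credit assignment through graphs.}
Dropping rewards that are not descendants of an action is standard for stochastic
computation graphs \citep{schulman} and probabilistic programs \citep{ritchie}.
It also underlies factored policy gradients \citep{spooner} and structured MARL
\citep{syed}. Qu et al.\ \citep{qu} use a network instead to approximate value
functions locally. The model treated here, the meeting times, the pruned
estimator and the coefficients $\Gamma^i_j$ are due to Le and Ta \citep{leta}.
So is the summation \eqref{eq:count}, which we derive again below.

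\textbf{Likelihoods of random sets.}
Marginalizing a Bayesian network to an ancestral set is classical.
Lemma~\ref{lem:cone} adapts the version for value-dependent edges, namely the
product formula for self-supporting instantiations of Milch et al.\
\citep{milch}. Extracting moment identities for a random sum from a likelihood
ratio of mean one goes back to Wald \citep{wald}. Our contribution is to combine
these ideas into an analysis of \eqref{eq:est}.

\textbf{Sample complexity.}
Appendix~\ref{app:main} is the usual stochastic gradient argument of Ghadimi and
Lan \citep{ghadimi}, whose counterpart for truncated policy gradients under
Assumption~\ref{as:els} is in \citep{yuan}. The splitting of the policy Hessian
into an outer product part and a log-Hessian part appears in \citep{furmston}.
Drori and Shamir \citep{drori} prove $\epsilon^{-4}$ lower bounds for stochastic
gradient descent, and Appendix~\ref{app:lower} uses the same familiar conflict
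between progress and noise. Lower bounds for single-agent policy optimization
are given in \citep{cesani,paczolay}. Ours serves to determine the dependence on
the number of agents for two specific estimators.

\section{Proofs for Section~\ref{sec:cone}}\label{app:cone}

\begin{proof}[Proof of Lemma~\ref{lem:cone}]
Fix a possible value $c$ of the cone, with layers
$c_0\supseteq\dots\supseteq c_t=B$, and let $x_k=(s^j_k,a^j_k)_{j\in c_k}$. Then
\[
\1\{C=c\}=\prod_{k<t}\chi_k,\qquad
\chi_k:=\1\Bigl\{c_k=\bigcup_{l\in c_{k+1}}\Pa^l(s^l_k)\Bigr\}.
\]
Since $c_{k+1}\subseteq c_k$, the indicator $\chi_k$ is a function of $x_k$. If
it equals $1$, all parents of the agents in $c_{k+1}$ lie in $c_k$, so the law of
$x_{k+1}$ given the entire history up to time $k$ depends only on $x_k$. By
successive conditioning, the law of $(x_0,\dots,x_t)$ on the event $\{C=c\}$ is
\[
\mathbb P\bigl((s^j_0)_{j\in c_0}\in ds_0\bigr)
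\prod_{k<t}\Bigl[\chi_k\prod_{l\in c_{k+1}}P_l(ds^l_{k+1}|x_k)\Bigr]
\prod_{v\in c}\pi_v(a_v|s_v)\,da_v .
\]
Deleting the factors $\pi_v(a_v|s_v)$ defines $\lambda$ on the records with $C=c$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bounds}]
\emph{Step 1: moments of a pruned sum.}
Let $C$ be a cone and $A$ a fixed nonempty finite set of nodes. For $v\in A$, let
$f_v=f_v(s_v,a_v)$ be real, with $\E[f_v|s_v]=0$ and $\E[|f_v|\,|\,s_v]\le M$ for
a constant $M>0$. We claim that
\begin{equation}\label{eq:wald}
\E\prod_{v\in A}\1\{v\in C\}f_v=0 .
\end{equation}
Let $f_v^\pm$ be the positive and negative parts of $f_v$, and set
$h^\pm_v=1+(f^\pm_v-\E[f^\pm_v|s_v])/M$. Then $h_v^\pm\pi_v$ are policies and
$h^+_v-h^-_v=f_v/M$. Use one of these two policies at each node of $A$. The
density in Lemma~\ref{lem:cone} still integrates to one, so for every choice of
signs
\[
\E\prod_{v\in A}\bigl(\1\{v\notin C\}+\1\{v\in C\}h^\pm_v\bigr)=1 .
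\]
The alternating sum over the choices of signs gives \eqref{eq:wald}.

Let $\nu^{i,t}_j=\E\,\#\{k:(j,k)\in C^{i,t}\}$. Applied to coordinates of scores
with $|A|=1$ and $|A|=2$, \eqref{eq:wald} shows that the terms of $S^{i,t}_j$ are
centered and orthogonal. With $|A|=1$ it also lets us replace
$\|\psi^j_k\|^2$ and $\|\nabla\psi^j_k\|$, inside the expectation of a sum over
the cone, by their means given $s^j_k$. Assumption~\ref{as:els} therefore gives
\begin{equation}\label{eq:three}
\E S^{i,t}_j=0,\qquad
\E\|S^{i,t}_j\|^2\le G^2\nu^{i,t}_j,\qquad
\E\sum_{k:\,(j,k)\in C^{i,t}}\|\nabla\psi^j_k\|\le F\nu^{i,t}_j .
\end{equation}

\emph{Step 2: summing over rewards.}
For dependence graph PG, \eqref{eq:meet} gives, at every $\bth$,
\begin{equation}\label{eq:count}
\sum_{t\ge0}\gamma^t\nu^{i,t}_j
=\sum_{k\ge0}\frac{\E[\gamma^{k+T_{ji}(k)}]}{1-\gamma}
\le\frac{\Gamma^i_j}{(1-\gamma)^2}.
\end{equation}
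For standard PG, $\nu^{i,t}_j=t+1$ and the bound holds with $1$ in place of
$\Gamma^i_j$. In both cases, \eqref{eq:three} and Cauchy--Schwarz give, for every
$t_0\ge0$,
\begin{equation}\label{eq:tail}
\sum_i\sum_{t\ge t_0}\gamma^t\bigl(\E\|r^i_tS^{i,t}_j\|^2\bigr)^{1/2}
\le\Rm G\sum_i\Bigl(\frac{\gamma^{t_0}}{1-\gamma}
\sum_{t\ge0}\gamma^t\nu^{i,t}_j\Bigr)^{1/2}
\le\gamma^{t_0/2}\sigma_j .
\end{equation}
So the series $\Phi=\sum_i\sum_{t\ge0}\gamma^t\E[r^i_tS^{i,t}]$ converges
absolutely. By the triangle inequality in $L^2$, the cases $t_0=0$ and $t_0=H$ of
\eqref{eq:tail} give \eqref{eq:moments}, once we know that $\Phi=\nabla J(\bth)$.

\emph{Step 3: gradient and smoothness.}
Consider first the cones of dependence graph PG. Let $p_u$ be the density of the
record of $C^{i,t}$ under the parameter $\bth+u\bde$, and let primes denote
derivatives in $u$. By Lemma~\ref{lem:cone},
$p_0'=p_0\langle S^{i,t},\bde\rangle$ and
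\[
p_u''=p_u\bigl[((\log p_u)')^2+(\log p_u)''\bigr]\ge-p_uQ_u,\qquad
Q_u:=\sum_{(j,k)\in C^{i,t}}\|\nabla\psi^j_k\|\,\|\delta_j\|^2,
\]
with $Q_u$ evaluated at $\bth+u\bde$. Taylor's formula gives, for each record,
\[
p_1\ge p_0+p_0\langle S^{i,t},\bde\rangle-\int_0^1(1-u)\,p_uQ_u\,du .
\]
Multiply by $\gamma^tr^i_t\in[0,\gamma^t\Rm]$, which is a function of the record,
integrate against $\lambda$, and sum over $i$ and $t$. Using \eqref{eq:three} and
\eqref{eq:count} at $\bth+u\bde$ for the last term, we get
\begin{equation}\label{eq:onesided}
J(\bth+\bde)-J(\bth)-\langle\Phi,\bde\rangle\ge-\tfrac12\sum_jL_j\|\delta_j\|^2 .
\end{equation}
Replacing every reward $r$ by $\Rm-r$ negates the left side, because
$\E S^{i,t}=0$. Hence the left side is $O(\|\bde\|^2)$. This proves
$\Phi=\nabla J(\bth)$, and \eqref{eq:onesided} becomes \eqref{eq:smooth}, a
statement about $J$ alone. For the cones of standard PG, the same argument with
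$N$ in place of $\Gamma_j$ again gives $\Phi=\nabla J(\bth)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Condition on the current iterate $\bth$ and write $\bar g=\E g$. By
\eqref{eq:moments} and the choice of $H$,
\[
\E\|\hat g_j\|^2\le\Bigl(1-\frac1m\Bigr)\|\bar g_j\|^2+\frac{\sigma_j^2}m,
\qquad \|\bar g-\nabla J\|^2\le\epsilon^2 .
\]
The restriction on $m$ says that $\eta L_j(1-1/m)\le1$ for all $j$. So
\eqref{eq:smooth} gives
\begin{align*}
\E J(\bth+\eta\hat g)-J(\bth)
&\ge\eta\langle\nabla J,\bar g\rangle-\frac\eta2\|\bar g\|^2-\frac{\eta^2V}{2m}\\
&=\frac\eta2\bigl(\|\nabla J\|^2-\|\bar g-\nabla J\|^2-\epsilon^2\bigr)
\ge\frac\eta2\bigl(\|\nabla J\|^2-2\epsilon^2\bigr).
\end{align*}
Summing over the $T$ iterations and using $0\le J\le\Delta$,
\[
\E\|\nabla J(\bth^U)\|^2\le\frac{2\Delta}{\eta T}+2\epsilon^2\le3\epsilon^2 .
\]
For \eqref{eq:ours}, take $m=1$ and note that
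\[
\Delta V=\frac{FG^2\Rm^4W}{(1-\gamma)^6},\qquad
\sum_j\sigma_j^2\le\frac{N^3\Rm^2G^2}{(1-\gamma)^3}.
\]
Finally, under Assumption~\ref{as:gd}, the expected gain from any deviation of
agent $j$ is at most $\E\|\nabla_{\theta_j}J(\bth^U)\|/\mu\le\sqrt3\,\epsilon/\mu$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:printed}]
Apply the theorem with $\kappa^{1/4}\epsilon$ in place of $\epsilon$. For standard
PG, $W/W_0=\Gamma/\max_j\Gamma_j\le N$. For dependence graph PG, Cauchy--Schwarz
gives $\Lambda_j\le D\Gamma_j$, so $W\le DW_0$, and $D=N$ is always admissible.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\textbf{The instance.}
Divide the agents into $K$ teams of size $n$, each with one leader. The parents
of an agent are itself and its leader. The local states are
$\mathsf{start},+1,-1,\mathsf{end}$, and all agents begin at $\mathsf{start}$.
There, leader $j$ plays $(b,z)\in\{\pm1\}\times\R$ with independent coordinates,
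\[
\mathbb P(b)=\frac{2+b\cos\theta_j}4,\qquad z\sim\mathcal N(\theta_j,1).
\]
Every member of its team moves to state $b$, receives $3+b$ there, and then stays
at $\mathsf{end}$. All other rewards are zero, and all other action distributions
are independent of $\bth$. Set $\gamma=1/2$ and $\theta^0_j=\pi/2$.

The only nonzero score of leader $j$ is $\psi^j_0=\beta+\xi$, where
\[
\beta=-\frac{b\sin\theta_j}{2+b\cos\theta_j},\qquad
\xi=z-\theta_j\sim\mathcal N(0,1).
\]
We have $|\beta|\le|\sin\theta_j|$ and
$|\partial\beta/\partial\theta_j|=|1+2b\cos\theta_j|/(2+b\cos\theta_j)^2\le1$, so
Assumption~\ref{as:els} holds with $G^2=F=2$. The meeting time is $0$ from an
agent to itself, $1$ from a leader to the rest of its team, and infinite
otherwise. Thus $\Gamma_j=(n+1)/2$ for leaders, $\Gamma_j=1$ for the others, and
$\Gamma=K(3n-1)/2$. Also $\Lambda_j\le w^2$, so $W\le Nw^2\Gamma\le\frac32N^2w^2$.
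Since $\E b=\frac12\cos\theta_j$,
\begin{equation}\label{eq:starJ}
J(\bth)=\frac n4\sum_{j\text{ leader}}(6+\cos\theta_j),\qquad
\|\nabla J(\bth)\|^2=\frac{n^2}{16}\sum_{j\text{ leader}}\sin^2\theta_j .
\end{equation}

\textbf{One iteration.}
If $H=1$, no reward is observed and $\|\nabla J\|^2$ stays at
$Kn^2/16>\epsilon^2$. So let $H\ge2$. Fix a leader, condition on the current
iterate, and write $\theta$ for the leader's parameter. Its estimator is
$Y(\beta+\xi)$, where $Y$ is the discounted reward of its team (dependence graph
PG) or of all agents (standard PG). In both cases $w\le Y\le2w$, the variable
$\xi$ is independent of $(Y,\beta)$, and $\E[Y\beta]=-\frac n4\sin\theta$.

Put $d=\eta n/4$ and $q=\eta^2w^2/m$. The next parameter is
$\theta^+=\theta+X+\tau\zeta$, where
\[
X=\frac\eta m\sum_{l=1}^mY_l\beta_l,\qquad
\tau^2=\frac{\eta^2}{m^2}\sum_{l=1}^mY_l^2\in[q,4q],
\]
and $\zeta$ is standard normal and independent of $(X,\tau)$. Moreover
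$\E X=-d\sin\theta$ and $\E X^2\le(d^2+4q)\sin^2\theta$. The second derivative of
$\sin^2$ is at least $-2$, so
\[
\E\sin^2(\theta+X)\ge\sin^2\theta+\sin(2\theta)\,\E X-\E X^2
\ge(1-2d-d^2-4q)\sin^2\theta .
\]
For fixed $x$ and $\tau$, the Gaussian characteristic function gives
\[
\E_\zeta\sin^2(x+\tau\zeta)=\frac{1-e^{-2\tau^2}}2+e^{-2\tau^2}\sin^2x
\ge\frac q{1+2q}+e^{-8q}\sin^2x .
\]
With $c=q/(1+2q)$ and $\rho=\min\{1,3d+12q\}$, these two bounds yield
\begin{equation}\label{eq:rec}
\E\sin^2\theta^+\ge c+(1-\rho)\sin^2\theta .
\end{equation}
Indeed, this is immediate if $\rho=1$. Otherwise use $d^2\le d$ and
$e^{-8q}\ge1-8q$.

\textbf{All iterations.}
Let $u_k=\E\sin^2\theta^k_j$. Since $u_0=1\ge c/\rho$, induction on
\eqref{eq:rec} gives both $u_k\ge c/\rho$ and $u_k\ge(1-\rho)^k$. Also, because
$(1-\rho)^T\le1/(1+\rho T)$,
\[
\frac1T\sum_{k<T}(1-\rho)^k=\frac{1-(1-\rho)^T}{\rho T}\ge\frac1{1+\rho T}.
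\]
These bounds hold for every leader. If $\E\|\nabla J(\bth^U)\|^2\le\epsilon^2$,
then \eqref{eq:starJ} implies
\[
\max\Bigl\{\frac c\rho,\ \frac1{1+\rho T}\Bigr\}\le
\alpha:=\frac{16\epsilon^2}{Kn^2}\le\frac1{100}.
\]
In particular $c\le1/100$, so $q\le1/2$ and $q\le2c\le2\alpha\rho$. It follows
that $\rho\le3d+24\alpha\rho\le3d+\rho/4$, hence $\rho\le4d=\eta n$. Therefore
\[
m=\frac{\eta^2w^2}q\ge\frac{\eta w^2}{2\alpha n},\qquad
T\ge\frac{1/\alpha-1}\rho\ge\frac1{2\alpha\eta n}.
\]
The step size cancels in the product, and
\[
Tm\ge\frac{w^2}{4\alpha^2n^2}=\frac{N^2w^2}{1024\,\epsilon^4}.
\]
This completes the proof. \qed

\end{document}
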